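# Generic smoothness of probabilistic/robust (probust) functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A probust function assigns to a decision $x\in\mathbb R^n$ the probability that an $m$-dimensional random vector satisfies a generalized semi-infinite inequality system. It may have kinks even when all data are smooth. We determine its generic regularity for a smooth constraint function, a fixed or smoothly moving compact index set, and a sufficiently fast decaying density. After almost every perturbation that is affine in the random variable and polynomial of high enough degree in the index, the probust function has Sobolev regularity of every order below $(m+1)/2$. If the constraint is convex in the random variable and the density has a continuous, fast decaying gradient, the exponent rises to $m/2+1$ wherever a Slater point exists. There the function is of class $C^k$ if $m\ge n+2k-1$. These bounds are optimal and do not depend on the index set. If the perturbations may also be polynomial in the random variable, generic $C^k$ smoothness persists for exponentially many decision variables: for $m\ge 8(k+1)$, the threshold for $n$ lies between $(k+1)^{m/(32k)}$ and $(k+1)^{8m/k}$.

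**KEYWORDS** Stochastic optimization; chance constraints; probust constraints; higher-order differentiability; genericity

**AMS CLASSIFICATION** 90C15, 90C31, 90C34

## 1. Introduction

Nonlinear programming methods can be applied to a probabilistic constraint only to the extent that its probability function is differentiable. Gradient methods need one derivative, while second-order optimality conditions and Newton-type methods need two. For the classical probability function [1]

$$\varphi(x)=\mathbb P\big(g_i(x,\xi)\le 0\quad(i=1,\dots,J)\big),\tag{1}$$

smooth data do not guarantee even the first derivative. It exists under the rank-2 constraint qualification together with boundedness or growth conditions [2,3]. Higher derivatives have been obtained in more special situations [4,5].

This paper is concerned with the *probust* function

$$\varphi(x)=\mathbb P\big(g(x,y,\xi)\le 0\quad\forall\,y\in T(x)\big),\tag{2}$$

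where $x\in\mathbb R^n$, $T(x)\subseteq\mathbb R^p$, and $\xi$ is an $m$-dimensional random vector. Van Ackooij, Henrion and Pérez-Aros [6] gave conditions for its local Lipschitz continuity and estimated its Mordukhovich subdifferential; see [7] for fixed index sets. They obtained differentiability under a measure zero condition, whose verification for infinite systems they left open [6, Section 4.3]. The same obstacle is recorded in [8, Remark 3.5], after an exact formula for the Clarke subdifferential. Recent numerical work differentiates sampled approximations with finitely many inequalities [9]. In the related theory of Gaussian fields, the distribution function of the maximum is $C^1$ under nondegeneracy conditions [10].

Behind the search for such conditions lies a basic question: is non-smoothness typical for (2), and if not, how many derivatives does a typical probust function have? For a single inequality, the volume of a sublevel set near a nondegenerate critical value suggests that the answer should improve with $m$ (compare [11]). An infinite system is harder. Its active indices split, merge and degenerate as $\xi$ varies, and for a general compact index set there is no stratification along which to differentiate.

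Our aim is to answer this question. We replace $g$ by $g+q$, where $q(y,z)$ ranges over a finite-dimensional space of polynomials, and prove statements for Lebesgue almost every $q$. This is the notion of genericity underlying prevalence [12]. We assume throughout that $g$ is smooth, that $T$ is compact-valued and fixed or smoothly moving, and that the density of $\xi$ decays sufficiently fast. The degree of $q$ in $y$ must exceed a bound that does not depend on $g$ or $T$. The results are as follows.

- Let $g$ be convex in $z$, as in [6], and let the density be $C^1$ with fast decaying gradient. For almost every $q$ affine in $z$, the probust function lies in $H^s_{\rm loc}$ for all $s<m/2+1$ on the set of decisions admitting a Slater point. On that set it is $C^k$ if $m\ge n+2k-1$, and for $n\ge m$ its kinks have Hausdorff codimension at least $m$ (Theorem 4.6).
- Without convexity, Slater points or differentiability of the density, the Sobolev exponent is $(m+1)/2$ (Theorem 4.7).
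- If $q$ may be nonlinear in $z$, then for fixed $k$ a dimension $m$ of order $\log n$ suffices for generic $C^k$ smoothness at all decisions (Theorem 4.8).

The exponents, the codimension and the logarithmic order are optimal. Thus each random coordinate contributes half a derivative in $L^2$, however large or irregular the index set may be. No rank condition is imposed on the random inequalities.

Several ideas in the proofs come from other areas. Averaging over a parameter and estimating pairs of points is the method of the projection theorems of Kaufman [13] and Peres and Schlag [14]; it is applied to prevalent functions in [15]. The use of the proximal map to measure singular sets of convex functions follows [16]. Moving a variation from the integrand to the density is the principle of Malliavin calculus, applied to suprema in [17]. Kergin interpolation was used to handle colliding points in [18]. Lemma 4.4 is related to determinant inequalities of Gressman [19], and its proof uses Christ's method of refinements [20]. The step that makes these tools work for (2) is Proposition 3.2, a finite difference estimate which is uniform in the underlying inequality system.

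Section 2 fixes the assumptions. Section 3 contains the averaging estimates. Section 4 proves the main results, shows their optimality and applies them to index sets given by inequalities.

## 2. Basic assumptions and concepts

Let $X\subseteq\mathbb R^n$ be open, $g:X\times\mathbb R^p\times\mathbb R^m\to\mathbb R$ and $T:X\rightrightarrows\mathbb R^p$.

**Definition 2.1:** The mapping $T$ *moves smoothly* if its values are non-empty and compact, and every $\bar x\in X$ has a neighbourhood $O$ with a $C^\infty$ map $\Theta:O\times O\times\mathbb R^p\to\mathbb R^p$ such that

$$\Theta(x,x,y)=y,\qquad \Theta(x,x',T(x))=T(x')\qquad\forall\,x,x'\in O,\ y\in\mathbb R^p.$$

Every constant non-empty compact set qualifies. So do its images under invertible affine maps depending smoothly on $x$. Further examples are given in Section 4.4.

**Definition 2.2 (Growth condition):** A function $\omega:\mathbb R^m\to\mathbb R_+$ is *adapted to $g$* if, for every compact $B\subseteq X\times\mathbb R^p$ and every $j\in\mathbb N$,

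$$\sup_z\ \omega(z)\Big(1+|z|+\max_{|\gamma|\le j}\max_{(x,y)\in B}|\partial^\gamma g(x,y,z)|\Big)^j<\infty .$$

Our standing assumptions are:

$$g\text{ is of class }C^\infty.\tag{3}$$

$$T\text{ moves smoothly.}\tag{4}$$

$$\xi\text{ has a density }f\text{ which is adapted to }g.\tag{5}$$

Some results also require the following:

$$g\text{ is convex in }z,\quad f\in C^1,\quad\text{and }|\nabla f|\text{ is adapted to }g.\tag{6}$$

Let $\mathcal P_D$ be the space of polynomials in $y$ of degree at most $D$, and $\Lambda_E$ the space of polynomials in $z$ of degree at most $E$. Let $\mathcal Q_{D,E}$ be the span of the products $a\lambda$ with $a\in\mathcal P_D$ and $\lambda\in\Lambda_E$. Polynomials carry the Euclidean norm of their coefficients, so $|a\lambda|=|a||\lambda|$. For $q\in\mathcal Q_{D,E}$ put $g_q:=g+q$ and

$$G_q(x,z):=\max_{y\in T(x)}g_q(x,y,z),\qquad I_q(x,z):=\mathbf 1\{G_q(x,z)\le0\},\qquad \varphi_q(x):=\mathbb E\,I_q(x,\xi).$$

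By (3) and (4), $G_q(x,z)$ is continuous in $(q,x,z)$. Elements of $\mathcal Q_{D,1}$ have the form $a_0(y)+\sum_i a_i(y)z_i$. They preserve convexity and affinity of $g$ in $z$, in $x$, and in $(x,z)$.

We use two known facts. The first describes Kergin interpolation [21] and follows from its Newton-type integral representation and remainder formula [22].

**Lemma 2.3:** *Let $Y\subseteq\mathbb R^p$ be a closed ball and $u_1,\dots,u_J\in Y$, with repetitions allowed. There is a linear map $\mathcal K:C^J(Y)\to\mathcal P_{J-1}$ such that*

$$|\mathcal Kw|\le C\|w\|_{C^J(Y)},\qquad |w(y)-\mathcal Kw(y)|\le C\|w\|_{C^J(Y)}\prod_{i=1}^J|y-u_i|\quad(y\in Y),$$

*where $C$ depends only on $Y$ and $J$.*

For the second fact, let $U\subseteq\mathbb R^n$ be an open ball of diameter at most one, and let $U'$ be the concentric closed ball of triple radius. Given an integer $K\ge1$, call $h\in\mathbb R^n$ *admissible* if $0<2K|h|\le\operatorname{diam}U$. Then $x+th\in U'$ for $x\in U$ and $0\le t\le 2K$. Write $\Delta_hu(x):=u(x+h)-u(x)$.

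**Lemma 2.4:** *Let $2\le r<\infty$ and $0<s_0\le2K$. Let $u_q(x)$ be bounded and measurable on $\mathcal Q_{D,E}\times U'$, and let $\chi\ge0$ be measurable. Suppose that*

$$\int\chi(q)\int_U|\Delta_h^{2K}u_q(x)|^r\,dx\,dq\le C|h|^{s_0r}\quad\text{for all admissible }h.$$

*Then, for almost every $q$ with $\chi(q)>0$, the function $u_q$ lies locally on $U$ in the Besov space $B^s_{r,r}$ for all $0<s<s_0$. For $r=2$ this is the Sobolev space $H^s$. Moreover, $u_q$ agrees almost everywhere with a function in the Hölder class $C^\alpha_{\rm loc}(U)$ whenever $0<\alpha<s_0-n/r$.*

Indeed, by Fubini's theorem, $\iint|\Delta^{2K}_hu_q|^r|h|^{-n-sr}\,dx\,dh$ is finite for almost every such $q$ and all $s<s_0$. The conclusions are the characterization of Besov spaces by differences and their embedding theorem [23, Sections 2.5.12, 2.7.1, 3.4.2].

## 3. Averaging properties

### 3.1. Almost active indices

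Fix a closed ball $Y\subseteq\mathbb R^p$, a non-empty compact set $S\subseteq Y$ and a continuous function $\beta:Y\to\mathbb R$. Write $\mathcal P:=\mathcal P_D$ and $d:=\dim\mathcal P$. For $a\in\mathcal P$ define

$$\Psi(a):=\max_{y\in S}\,(\beta+a)(y),\qquad A(a,\delta):=\{y\in S\mid(\beta+a)(y)\ge\Psi(a)-\delta\}.$$

Let $e_y\in\mathcal P$ represent evaluation at $y$, and put $L:=\max_{y\in Y}|e_y|$. Then $\Psi$ is convex and $L$-Lipschitz, and $\Psi(a+c)=\Psi(a)+c$ for constants $c$.

Given $1\le N\le D$ and $\delta,\tau\in(0,1]$, call $a$ *regular* if there are $u_1,\dots,u_N\in Y$ with

$$\prod_{i=1}^N|y-u_i|\le\tau\qquad\forall\,y\in A(a,\delta).\tag{7}$$

**Lemma 3.1:** *The $\sqrt\delta$-neighbourhood of the set of irregular $a$ with $|a|\le R$ has Lebesgue measure at most $C(\sqrt\delta/\tau)^N$. The constant depends only on $Y$, $D$ and $R$.*

**Proof:** Let $a$ be irregular. Then the compact set $A(a,\delta)$ has more than $N$ points. Choose $y_0,\dots,y_N$ in it to maximize $\prod_{i<j}|y_i-y_j|$. Each $y_j$ maximizes $\prod_{i\ne j}|y-y_i|$ over $A(a,\delta)$, so $\prod_{i\neq j}|y_j-y_i|>\tau$. The polynomial

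$$\prod_{i\ne j}\frac{\langle y-y_i,\,y_j-y_i\rangle}{|y_j-y_i|^2}$$

equals one at $y_j$, vanishes at the other $y_i$, and has norm at most $C/\tau$. Hence $e_{y_j}$ has distance at least $c\tau$ from the span of the other $e_{y_i}$. The simplex $\Sigma_a:=\operatorname{co}\{e_{y_0},\dots,e_{y_N}\}$ therefore has $N$-dimensional volume at least $c\tau^N$.

Let $P:=(\mathrm{id}+\partial\Psi)^{-1}$ be the proximal map, which is single-valued and non-expansive. Take $w\in\Sigma_a$ and $a':=P(a+w)$. The definitions of $A(a,\delta)$ and $P$ give

$$\Psi(a')\ge\Psi(a)+\langle w,a'-a\rangle-\delta,\qquad\Psi(a)\ge\Psi(a')+\langle a+w-a',a-a'\rangle .$$

Adding these yields $|a'-a|^2\le\delta$. With $\mathbb B$ the closed unit ball, $P$ thus maps $a+\Sigma_a+\sqrt\delta\,\mathbb B$ into $a+2\sqrt\delta\,\mathbb B$. The former set has volume at least $c\tau^N\delta^{(d-N)/2}$, and it lies in $(R+L+1)\mathbb B$ if $|a|\le R$.

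Choose a maximal $5\sqrt\delta$-separated family of irregular points in $R\mathbb B$. The corresponding sets are disjoint, because their images under $P$ are. So the family has at most $C\tau^{-N}\delta^{(N-d)/2}$ members. The balls of radius $6\sqrt\delta$ around them cover the neighbourhood in question. ∎

### 3.2. Finite differences of averaged indicator functions

Near a regular polynomial, a smooth variation of the inequalities can be imitated to high order by a variation of the polynomial. This leads to our central estimate.

**Proposition 3.2:** *Let $K\ge1$, $J:=64K^2$ and $D\ge J$. Let $H:[0,2K]\times Y\times\mathcal P\to\mathbb R$ be smooth, and affine in its last argument. Assume that $H(0,y,a)=\beta(y)+a(y)$ and that, for some $\varepsilon>0$,*

$$\|\partial_t^jH(t,\cdot,a)\|_{C^J(Y)}\le\varepsilon^j\qquad(1\le j\le K+1,\ |a|\le1,\ 0\le t\le 2K).\tag{8}$$

*For $\chi\in C^\infty(\mathcal P)$ supported in $R\mathbb B$, put*

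$$F(t):=\int\chi(a)\,\mathbf 1\Big\{\max_{y\in S}H(t,y,a)\le0\Big\}\,da .$$

*Then $|\Delta_1^{2K}F(0)|\le C\varepsilon^K$. The constant depends only on $Y,K,D,R$ and an upper bound for $\|\chi\|_{C^{2K}}$. In particular, it is independent of $S$ and $\beta$.*

**Proof:** Since $F$ is bounded, we may assume that $\varepsilon$ is small. By affinity, (8) holds up to a constant factor for $|a|\le R+2$.

Put $\delta:=\sqrt\varepsilon$. A smooth partition of unity splits $\chi$ into at most $C\delta^{-d}$ functions $\chi_\nu$ with $\sum_\nu|\chi_\nu|=|\chi|$. Each $\chi_\nu$ is supported in a ball $B_\nu=a_\nu+\delta\mathbb B$ with $|a_\nu|\le R+1$, and $|\nabla^j\chi_\nu|\le C\delta^{-j}$ for $j\le 2K$. Write $F=\sum_\nu F_\nu$ accordingly.

Apply Lemma 3.1 with $N=8K$, $\tau=\delta^{1/4}$, and $2(L+1)\delta$ in place of $\delta$. It shows that the $F_\nu$ with irregular $a_\nu$ contribute at most $C\delta^{N/4}=C\varepsilon^K$ in total. It remains to prove that

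$$|\Delta_1^{2K}F_\nu(0)|\le C\delta^d\varepsilon^K\quad\text{for regular }a_\nu .\tag{9}$$

Put $A_\nu:=A(a_\nu,2(L+1)\delta)$. Repeat each of the $8K$ points in (7) exactly $8K$ times, and let $\mathcal K$ be the operator of Lemma 2.3 for these $J$ nodes. Since $\tau^{8K}=\varepsilon^K$,

$$|w-\mathcal Kw|\le C\varepsilon^K\|w\|_{C^J(Y)}\quad\text{on }A_\nu.\tag{10}$$

Define affine maps $\Gamma_t:\mathcal P\to\mathcal P$ by

$$\Gamma_ta:=a+\sum_{j=1}^K\frac{t^j}{j!}\,\mathcal K\big[\partial_t^jH(0,\cdot,a)\big].$$

By (8), $\Gamma_t$ is a polynomial in $\varepsilon t$ with uniformly bounded coefficients, and $\Gamma_0=\mathrm{id}$. Hence $\Gamma_t$ is invertible, and the coefficients of $\partial_t^j\Gamma_t^{-1}$ are $O(\varepsilon^j)$ for $j\le2K$. Also $\Gamma_tB_\nu\subseteq a_\nu+2\delta\mathbb B$.

Let $a\in B_\nu$. On $S$, both $H(t,\cdot,a)$ and $\beta+\Gamma_ta$ differ from $\beta+a_\nu$ by at most $L\delta+C\varepsilon\le(L+1)\delta$. Both therefore attain their maximum over $S$ in $A_\nu$. On $A_\nu$ they differ from each other by at most $C\varepsilon^{K+1}$, by Taylor's formula, (8) and (10). Thus

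$$\Big|\max_{y\in S}H(t,y,a)-\Psi(\Gamma_ta)\Big|\le C\varepsilon^{K+1}.$$

Because $\Psi(b+c)=\Psi(b)+c$, the set of $b\in a_\nu+2\delta\mathbb B$ with $|\Psi(b)|\le C\varepsilon^{K+1}$ has measure at most $C\delta^{d-1}\varepsilon^{K+1}\le C\delta^d\varepsilon^K$. Substituting $b=\Gamma_ta$, we obtain

$$F_\nu(t)=\int_{\{\Psi\le0\}}\chi_\nu(\Gamma_t^{-1}b)\,\det\nabla\Gamma_t^{-1}\,db+O(\delta^d\varepsilon^K).$$

The domain of integration no longer depends on $t$. The derivative of order $2K$ of this integral is bounded by $C\delta^d(\varepsilon/\delta)^{2K}=C\delta^d\varepsilon^K$. This proves (9). ∎

We return to (2) and fix a *local setting*. It consists of:

- integers $K,E\ge1$ and $D\ge64K^2$;
- balls $U\subseteq U'\subseteq O$ centred at some $\bar x$, as in Definition 2.1 and Lemma 2.4;
- a closed ball $Q\subseteq\mathcal Q_{D,E}$ and a smooth function $\chi\ge0$ supported in its interior.

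Choose a closed ball $Y\supseteq T(U')$, let $B:=U'\times\Theta(U'\times U'\times Y)$, and put

$$M(z):=\Big(1+|z|+\max_{|\gamma|\le64K^2+K+1}\ \max_{(x,y)\in B}|\partial^\gamma g(x,y,z)|\Big)^E.$$

By (5), $fM^j$ is bounded and integrable for every $j$. From now on, constants may depend on the data and the local setting. They never depend on $x$, $z$, $q\in Q$, the admissible increment $h$, or the directions $\lambda$ and $v$ used below. We abbreviate $\Delta:=\Delta_h^{2K}$, acting on $x$. Parametrizing $T(x')$ by $\Theta$ gives

$$|G_q(x',z)-G_q(x,z)|\le CM(z)|x'-x|\qquad(x,x'\in U',\ q\in Q).\tag{11}$$

**Corollary 3.3:** *For $q_0\in\operatorname{supp}\chi$, $x\in U$, $z\in\mathbb R^m$ and $\lambda\in\Lambda_E$ with $|\lambda|=1$,*

$$\Big|\int_{\mathcal P}\chi(q_0+a\lambda)\,\Delta I_{q_0+a\lambda}(x,z)\,da\Big|\le CM(z)^K\min\Big\{1,\frac{|h|}{|\lambda(z)|}\Big\}^K.$$

**Proof:** The left-hand side is bounded, and $\lambda$ may be replaced by $-\lambda$. So assume $\lambda(z)>0$. Take $S:=T(x)$ and

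$$H(t,y,a):=\lambda(z)^{-1}g_{q_0+a\lambda}\big(x+th,\Theta(x,x+th,y),z\big).$$

Then $H(0,y,a)=\lambda(z)^{-1}g_{q_0}(x,y,z)+a(y)$, and the norms in (8) are at most $CM(z)|h|^j/\lambda(z)$. Since $\lambda(z)\le CM(z)$, condition (8) holds with $\varepsilon=C'M(z)|h|/\lambda(z)$. The functions $a\mapsto\chi(q_0+a\lambda)$ have uniformly bounded supports and $C^{2K}$ norms. Now apply Proposition 3.2. ∎

The corollary will be combined with the following observation. Let $V,W$ be bounded measurable functions on $\mathcal Q_{D,E}$, with $W$ constant on each fibre $q_0+\mathcal P\lambda$. Every fibre that meets $\operatorname{supp}\chi$ meets $Q$ in a set of measure at least $c>0$. Hence Fubini's theorem gives

$$\Big|\int\chi VW\,dq\Big|\le C\sup_{q_0\in\operatorname{supp}\chi}\Big|\int_{\mathcal P}(\chi V)(q_0+a\lambda)\,da\Big|\cdot\int_Q|W|\,dq.\tag{12}$$

## 4. Smoothness of the probability function $\varphi$

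### 4.1. Preparatory results

We assume (3)–(5) and derive three moment estimates for $\Delta\varphi_q$. Each uses perturbations that affect one realization of $\xi$ and leave the others unchanged.

**Proposition 4.1:** *In every local setting with $E=1$ and $K=m+1$,*

$$\int\chi(q)\,|\Delta\varphi_q(x)|^2\,dq\le C|h|^{m+1}\qquad(x\in U).$$

**Proof:** For $z\ne z'$, let $\lambda$ be the affine function $\langle\,\cdot-z',z-z'\rangle$, normalized to $|\lambda|=1$. Then $\lambda(z')=0$ and $\lambda(z)\ge|z-z'|/M(z')$. Thus $W(q):=\Delta I_q(x,z')$ is constant on the fibres.

By (11), $W$ vanishes on $Q$ unless $|G_q(x,z')|\le CM(z')|h|$. Since $G_{q+c}=G_q+c$ for constants $c$, we get $\int_Q|W|\,dq\le CM(z')|h|$. Corollary 3.3 and (12) yield

$$\Big|\int\chi\,\Delta I_q(x,z)\,\Delta I_q(x,z')\,dq\Big|\le CM(z)^KM(z')^{K+1}\,|h|\,\min\Big\{1,\frac{|h|}{|z-z'|}\Big\}^{m+1}.$$

Multiply by $f(z)f(z')$ and integrate. The last factor has integral $C|h|^m$ in $z$, while $fM^K$ is bounded and $fM^{K+1}$ is integrable. ∎

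Under (6), the spheric-radial decomposition gains another factor $|h|$. Suppose that, for some $\kappa>0$,

$$G_q(x,z)\le-\kappa\qquad\forall\,x\in U',\ q\in Q,\ |z|\le\kappa.\tag{13}$$

Put $\omega_v(t):=f(tv)t^{m-1}$ and, following [6], introduce the radial probability function

$$e_q(x,v):=\int_0^\infty I_q(x,tv)\,\omega_v(t)\,dt,\qquad\text{so that}\quad\varphi_q(x)=\int_{\mathbb S^{m-1}}e_q(x,v)\,dv.$$

**Lemma 4.2:** *Under (6) and (13), the functions $e_q(\cdot,v)$ are Lipschitz and semiconcave on $U'$, uniformly in $q\in Q$ and $v\in\mathbb S^{m-1}$. Moreover,*

$$\int_U|\Delta e_q(x,v)|\,dx\le C|h|^2,\tag{14}$$

*and, for all $x\in U$ and $\eta>0$,*

$$\int_0^\infty\omega_v(t)M(tv)^K\,\mathbf 1\{|G_q(x,tv)|\le\eta M(tv)\}\,dt\le C\eta.\tag{15}$$

**Proof:** For $y\in T(\bar x)$, put $\hat g(x,t):=g_q(x,\Theta(\bar x,x,y),tv)$ and $\rho_y(x):=\sup\{t\ge0\mid\hat g(x,t)\le0\}$. By convexity,

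$$e_q(x,v)=\inf_{y\in T(\bar x)}\int_0^{\rho_y(x)}\omega_v(t)\,dt.$$

Where $\rho_y$ is finite, convexity and (13) give $\partial_t\hat g(x,\rho_y)\ge\kappa/\rho_y$, as in [6, Lemma 3.4]. By the implicit function theorem, $\rho_y$ is smooth near such points, with $|\nabla\rho_y|+|\nabla^2\rho_y|\le CM(\rho_yv)^6$. If $\rho_y(x)=\infty$, then $\hat g(x,\cdot)\le-\kappa$ on $\mathbb R_+$, so $\rho_y(x')\to\infty$ as $x'\to x$.

Let $\zeta$ be a smooth compactly supported function equal to one near zero. For $R\ge1$, the functions $x\mapsto\int_0^{\rho_y(x)}\omega_v(t)\zeta(t/R)\,dt$ are therefore $C^2$. By (5) and (6), their first and second derivatives are bounded uniformly in $R,y,q,v$. Letting $R\to\infty$ and taking the infimum over $y$ proves the first assertion.

Write $e:=e_q(\cdot,v)$. We have shown that $|\Delta_he|\le C|h|$ and $\Delta_h^2e\le C|h|^2$. For each ball $U_j=U+jh$ with $0\le j\le2K-2$,

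$$\Big|\int_{U_j}\Delta_h^2e\Big|=\Big|\int_{U_j+h}\Delta_he-\int_{U_j}\Delta_he\Big|\le C|h|^2.$$

Together with the one-sided bound, this gives $\int_{U_j}|\Delta_h^2e|\le C|h|^2$. Since $\Delta=\Delta_h^{2K-2}\Delta_h^2$, (14) follows.

For (15), let $\psi(t):=G_q(x,tv)$. This function is convex and $\psi(0)\le-\kappa$. For $b\ge1$, the set $\{t\in(0,b]\mid|\psi(t)|\le\eta b\}$ has diameter at most $4\eta b^2/\kappa$. This is trivial if $\eta b\ge\kappa/2$. Otherwise, any two points $t<t'$ of the set satisfy

$$\frac{2\eta b}{t'-t}\ge\frac{\psi(t')-\psi(t)}{t'-t}\ge\frac{\psi(t)-\psi(0)}{t}\ge\frac\kappa{2b}.$$

Where $2^i\le M(tv)<2^{i+1}$, we have $t\le2^{i+1}$ and $\omega_v(t)M(tv)^K\le C8^{-i}$. Take $b=2^{i+1}$ and sum over $i\ge0$. ∎

**Proposition 4.3:** *Under (6) and (13), with $E=1$ and $K=m+1$,*

$$\int\chi(q)\int_U|\Delta\varphi_q(x)|^2\,dx\,dq\le C|h|^{m+2}.$$

**Proof:** For $m=1$, combine (14) with $|\Delta e_q|\le C|h|$. Let $m\ge2$, and take $v,v'\in\mathbb S^{m-1}$ with $\vartheta:=\operatorname{dist}(v,\mathbb Rv')>0$. There is a linear form $\lambda$ of norm one with $\lambda(v')=0$ and $\lambda(v)=\vartheta$. It vanishes on the whole ray through $v'$, so $\Delta e_q(x,v')$ is constant on the fibres.

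Suppose that $q_0$ and $q_0+a\lambda$ lie in $\operatorname{supp}\chi$. By (11),

$$|G_{q_0+a\lambda}(x+jh,tv)-G_{q_0}(x,tv)|\le C(\vartheta+|h|)M(tv)\qquad(0\le j\le2K).$$

In view of (13), $\Delta I_{q_0+a\lambda}(x,tv)$ thus vanishes unless $t>\kappa$ and $|G_{q_0}(x,tv)|\le C(\vartheta+|h|)M(tv)$. For these $t$ we have $\lambda(tv)\ge\kappa\vartheta$. Corollary 3.3 and (15) give

$$\Big|\int_{\mathcal P}\chi(q_0+a\lambda)\,\Delta e_{q_0+a\lambda}(x,v)\,da\Big|\le C(\vartheta+|h|)\min\Big\{1,\frac{|h|}\vartheta\Big\}^{m+1}\le C|h|\min\Big\{1,\frac{|h|}\vartheta\Big\}^{m}.$$

By (12) and (14),

$$\int_U\Big|\int\chi\,\Delta e_q(x,v)\,\Delta e_q(x,v')\,dq\Big|\,dx\le C|h|^3\min\Big\{1,\frac{|h|}\vartheta\Big\}^{m}.$$

The integral of the last factor over $(v,v')$ is at most $C|h|^{m-1}$. ∎

For higher moments, one realization must be separated from many others by a polynomial. Fix $\ell\ge1$ and put

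$$d_\ell:=\dim\Lambda_\ell=\binom{m+\ell}{\ell},\qquad N:=\lfloor d_\ell/2\rfloor .$$

**Lemma 4.4:** *Let $0<\theta<(m+1)/(2\ell)$. Given $\tau>0$ and at most $N$ points of $\mathbb R^m$, let $Z$ be the set of all $z$ such that $|\lambda(z)|\le\tau|\lambda|$ for every $\lambda\in\Lambda_\ell$ vanishing at these points. Then $\mathbb P(\xi\in Z)\le C\tau^\theta$, with $C$ independent of $\tau$ and of the points.*

**Proof:** We may assume $\tau\le1$. Put $\gamma:=2\ell\theta/(m+1)<1$. Let $Z_m$ be the intersection of $Z$ with an axis-parallel unit cube contained in $R\mathbb B$, where $R\ge1$. Assume that its measure $|Z_m|$ is positive.

We define sets $Z_i\subseteq\mathbb R^i$ by downward recursion, regarding $\mathbb R^0$ as a point of measure one. For $u\in\mathbb R^{i-1}$, let $l(u)\in[0,1]$ be the measure of the fibre $\{t\mid(u,t)\in Z_i\}$. Since $|Z_i|=\int_0^1|\{l\ge\sigma\}|\,d\sigma$, there is $\sigma_i\in(0,1]$ such that $Z_{i-1}:=\{l\ge\sigma_i\}$ satisfies $|Z_{i-1}|\ge(1-\gamma)\sigma_i^{-\gamma}|Z_i|$. Consequently,

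$$|Z_m|\le C(\sigma_1\cdots\sigma_m)^\gamma.\tag{16}$$

Every fibre over $Z_{i-1}$ contains $\ell+1$ points at mutual distance at least $\sigma_i/(2\ell+2)$. Choosing them successively, we obtain points

$$z^\alpha=\big(t(\alpha_1),\,t(\alpha_1,\alpha_2),\dots,t(\alpha_1,\dots,\alpha_m)\big)\in Z_m\qquad(\alpha\in\{0,\dots,\ell\}^m),$$

where the numbers $t(\alpha_1,\dots,\alpha_{i-1},j)$, $0\le j\le\ell$, have this separation. For $|\alpha|\le\ell$ define

$$\lambda_\alpha(z):=\prod_{i=1}^m\ \prod_{0\le j<\alpha_i}\big(z_i-t(\alpha_1,\dots,\alpha_{i-1},j)\big).$$

Then $\lambda_\alpha(z^{\alpha'})=0$ if $\alpha'$ precedes $\alpha$ lexicographically, and $|\lambda_\alpha(z^\alpha)|\ge c\prod_i\sigma_i^{\alpha_i}$. Each $\lambda_\alpha$ is the monomial with exponent $\alpha$ plus terms of lower degree. Hence the triangular matrix $(\lambda_\alpha(z^{\alpha'}))_{|\alpha|,|\alpha'|\le\ell}$ has the same determinant $\mathcal V$ as the matrix of monomials evaluated at these points. Since $\sum_{|\alpha|\le\ell}\alpha_i=\ell d_\ell/(m+1)$ for each $i$,

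$$|\mathcal V|\ge c\,(\sigma_1\cdots\sigma_m)^{\ell d_\ell/(m+1)}.$$

On the other hand, evaluation at a point of $Z_m$ is a functional on $\Lambda_\ell$ of norm at most $CR^\ell$. It lies within distance $\tau$ of the span of the evaluations at the given points, and this span has dimension at most $d_\ell/2$. An orthonormal basis adapted to the span shows that $|\mathcal V|\le CR^{\ell d_\ell}\tau^{d_\ell/2}$.

With (16), we obtain $|Z_m|\le CR^{m+1}\tau^\theta$. Since $f(z)\le C(1+|z|)^{-2m-2}$, summation over the cubes of the integer lattice completes the proof. ∎

**Proposition 4.5:** *Let $0<s<(m+1)/(8\ell)$. There is an integer $K\ge s$, depending only on $m,\ell,s$, such that in every local setting with this $K$ and $E=2\ell$,*

$$\int\chi(q)\,|\Delta\varphi_q(x)|^{2N}\,dq\le C|h|^{2Ns}\qquad(x\in U).$$

**Proof:** Choose $\theta$ with $4s<\theta<(m+1)/(2\ell)$, and $K$ with $K(1-4s/\theta)\ge2Ns$. Put $\eta:=|h|^{4s/\theta}$. With independent copies $\xi^1,\dots,\xi^{2N}$ of $\xi$, the left-hand side equals

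$$\mathbb E\int\chi(q)\prod_{j=1}^{2N}\Delta I_q(x,\xi^j)\,dq.\tag{17}$$

Call a tuple $(z^1,\dots,z^{2N})$ *separated* if there are an index $i$ and $\lambda\in\Lambda_{2\ell}$ with $|\lambda|=1$, $|\lambda(z^i)|>\eta$, and $\lambda(z^j)=0$ for all $j\ne i$. For such a tuple, Corollary 3.3 and (12) bound the inner integral by $CM(z^i)^K(|h|/\eta)^K$. Separated tuples thus contribute at most $C|h|^{2Ns}$ to (17).

Consider a tuple which is not separated. On $\Lambda_{2\ell}$, evaluation at each $z^i$ then lies within distance $\eta$ of the span of the other evaluations. So there are vectors $c^{(i)}\in\mathbb R^{2N}$ with $c^{(i)}_i=1$ and $|\sum_jc_j^{(i)}\lambda(z^j)|\le\eta|\lambda|$ for all $\lambda\in\Lambda_{2\ell}$. Let $c:=\sum_it_ic^{(i)}$, with $t$ uniformly distributed on $[-4N,4N]^{2N}$. Each event $|c_j|<1$ has probability at most $1/(4N)$. Hence some choice of $t$ gives

$$|c_j|\ge1\quad\forall\,j,\qquad\Big|\sum_jc_j\lambda(z^j)\Big|\le8N^2\eta|\lambda|\quad\forall\,\lambda\in\Lambda_{2\ell}.$$

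There is a set $\mathcal J$ of at most $N$ indices outside which all $c_j$ have the same sign. If $\lambda\in\Lambda_\ell$ vanishes at $z^j$ for all $j\in\mathcal J$, the last inequality applied to $\lambda^2$ yields

$$\sum_{j\notin\mathcal J}\lambda(z^j)^2\le C\eta|\lambda|^2.$$

All the remaining points, of which there are at least $N$, therefore lie in the set $Z$ of Lemma 4.4 determined by $(z^j)_{j\in\mathcal J}$ and $\tau=C\sqrt\eta$.

Condition on $(\xi^j)_{j\in\mathcal J}$ and sum over the possible sets $\mathcal J$. The probability of a non-separated tuple is then at most $C\eta^{\theta N/2}=C|h|^{2Ns}$. Since the inner integral in (17) is bounded, the proof is complete. ∎

### 4.2. Main results

Let $X_q:=\{x\in X\mid\exists\,z:\ G_q(x,z)<0\}$ be the open set of decisions admitting a Slater point.

**Theorem 4.6:** *Assume (3)–(6), and let $D\ge64(m+1)^2$. For almost every $q\in\mathcal Q_{D,1}$, the following statements hold.*

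1. *$\varphi_q\in H^s_{\rm loc}(X_q)$ for every $s<m/2+1$.*
2. *$\varphi_q\in C^\alpha_{\rm loc}(X_q)$ whenever $0<\alpha<1+(m-n)/2$. In particular, $\varphi_q\in C^k(X_q)$ if $m\ge n+2k-1$.*
3. *If $n\ge m$, then $\varphi_q$ is strictly differentiable on $X_q$ outside a set of Hausdorff dimension at most $n-m$.*

**Proof:** Suppose that $G_{\bar q}(\bar x,\bar z)<0$. Translation in $z$ preserves the assumptions and acts on $\mathcal Q_{D,1}$ as a linear automorphism, so we may take $\bar z=0$. By continuity, there is a local setting around $(\bar x,\bar q)$ with $E=1$, $K=m+1$ and $\chi(\bar q)>0$ in which (13) holds.

By Lemma 4.2, $\varphi_q$ is Lipschitz and semiconcave on $U$ for all $q\in Q$. Proposition 4.3 and Lemma 2.4, with $r=2$ and $s_0=m/2+1$, give statements 1 and 2 on $U$ for almost every $q$ with $\chi(q)>0$. Countably many such sets $U\times\{\chi>0\}$ cover $\{(x,q)\mid x\in X_q\}$. This proves statements 1 and 2.

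For $0<s<n/2$, a function in $H^s_{\rm loc}$ has Lebesgue points outside a set of Hausdorff dimension at most $n-2s$ [24, Sections 5.1 and 6.2]. Apply this to $\nabla\varphi_q$ and let $s\uparrow m/2$. At a Lebesgue point $x$, the rescaled functions $t^{-1}(\varphi_q(x+t\,\cdot)-\varphi_q(x))$ are equi-Lipschitz, and their gradients converge in $L^1_{\rm loc}$ to a constant as $t\downarrow0$. They therefore converge locally uniformly to a linear function, so $\varphi_q$ is differentiable at $x$. For semiconcave functions, differentiability implies strict differentiability. This proves statement 3. ∎

**Theorem 4.7:** *Assume (3)–(5), and let $D\ge64(m+1)^2$. For almost every $q\in\mathcal Q_{D,1}$, one has $\varphi_q\in H^s_{\rm loc}(X)$ for every $s<(m+1)/2$.*

**Proof:** Apply Proposition 4.1 and Lemma 2.4 in countably many local settings covering $X\times\mathcal Q_{D,1}$. ∎

The restriction on $n$ in Theorem 4.6 becomes exponentially weaker once nonlinear perturbations are admitted.

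**Theorem 4.8:** *Assume (3)–(5). Let $k,\ell\ge1$ be integers with*

$$m\ge8\ell(k+1),\qquad n+2\le\binom{m+\ell}{\ell}.$$

*There is $D_0$, depending only on $m,\ell,k$, such that for every $D\ge D_0$ and almost every $q\in\mathcal Q_{D,2\ell}$, one has $\varphi_q\in C^k(X)$.*

**Proof:** Choose $s$ with $k+1<s<(m+1)/(8\ell)$. Take $K$ from Proposition 4.5 and put $D_0:=64K^2$. We apply that proposition to the constraint function $g(x,y,z)-c$ with the enlarged decision $(x,c)\in X\times\mathbb R$. Its probability function is

$$\hat\varphi_q(x,c)=\mathbb P(G_q(x,\xi)\le c).$$

Since $2N\ge d_\ell-1\ge n+1$, we have $s-(n+1)/(2N)>k$. Lemma 2.4 and a countable covering show that, for almost every $q$, the function $\hat\varphi_q$ agrees almost everywhere with some $u\in C^k(X\times\mathbb R)$.

It remains to prove equality everywhere. Fix $(x,c)$ and $\eta>0$, and choose points of agreement $(x_j,c_j)\to(x,c+\eta)$. If $G_q(x,\xi)\le c$, then $G_q(x_j,\xi)\le c_j$ for large $j$. Fatou's lemma gives $\hat\varphi_q(x,c)\le u(x,c+\eta)$. The same argument for the complementary events gives $\hat\varphi_q(x,c)\ge u(x,c-\eta)$. Letting $\eta\downarrow0$ yields $\hat\varphi_q=u$, and so $\varphi_q=u(\cdot,0)$. ∎

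### 4.3. Discussion of hypotheses

We first show that the conclusions are optimal. Each example persists under all small perturbations, so it cannot be removed by discarding a null set.

We use the following observation. Let $\alpha>0$, and let $u$ be continuous near $0\in\mathbb R$, with $u(t)=0$ for $t\le0$ and $u(t)\ge ct^\alpha$ for small $t>0$. Then, near zero, $u$ is not in $C^{\alpha'}$ for $\alpha'>\alpha$, not in $C^k$ for integers $k\ge\alpha$, and not in $H^{\alpha+1/2}$.

Indeed, each of these memberships would imply $\Delta_h^ju=o(h^\alpha)$ locally uniformly for an integer $j>\alpha$, whereas $\Delta_h^ju(-(j-1)h)=u(h)$ for $h>0$. In the Sobolev case, the Fourier transform and the Cauchy–Schwarz inequality give $\|\Delta_h^jw\|_\infty\le Ch^\alpha\|w\|_{H^{\alpha+1/2}}$, and density of smooth functions improves this to $o(h^\alpha)$.

**Example 4.9 (Theorems 4.6 and 4.7 are sharp):** Let $n\le m$, let $\xi$ be standard Gaussian, and let $T\equiv\{0,1\}$. Write $x=(x',x_n)$ and $z=(u,w,z_m)\in\mathbb R^{n-1}\times\mathbb R^{m-n}\times\mathbb R$. Put

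$$g(x,y,z):=z_m-1+y^2\big(\langle x',u\rangle+|w|^2-x_n\big).$$

For every small $q\in\mathcal Q_{D,1}$ we have $X_q=\mathbb R^n$. After completing the square, the two inequalities read

$$z_m\le A(u,w),\qquad z_m\le A(u,w)-c\big(\langle x'-\bar x',u\rangle+|w-\bar w|^2-(x_n-\bar x_n)\big).$$

Here the affine function $A$, the number $c>0$ and the points $\bar x,\bar w$ depend on $q$. Let $\Phi$ be the standard normal distribution function and $A_t:=A+c(t-|w-\bar w|^2)$. Taking expectations over $(u,w)$,

$$\varphi_q(\bar x',\bar x_n+t)=\mathbb E\,\Phi(A_t)-\mathbb E\,\big(\Phi(A_t)-\Phi(A)\big)_+ .$$

The first term is smooth in $t$. The second vanishes for $t\le0$ and has exact order $t^{1+(m-n)/2}$ as $t\downarrow0$. Thus neither the exponent nor the condition $m\ge n+2k-1$ in statement 2 can be improved.

Next, add decision variables on which $g$ does not depend. The case $n=m$ then shows that the dimension in statement 3 is attained. The case $n=1$ shows that statement 1 fails at $s=m/2+1$, for any number of decision variables.

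For Theorem 4.7, take the single inequality $|z|^2-x_n\le0$. After any affine perturbation, its probability vanishes for $x_n\le\bar x_n$ and has exact order $(x_n-\bar x_n)^{m/2}$ as $x_n\downarrow\bar x_n$, for some $\bar x_n$. So it is not in $H_{\rm loc}^{(m+1)/2}$.

To assess Theorem 4.8, let $n^*(m,k)$ be the supremum of all $n$ with the following property. For all data of dimensions $(n,m)$ satisfying (3)–(5), there are $D,E$ such that $\varphi_q\in C^k(X)$ for almost every $q\in\mathcal Q_{D,E}$.

**Corollary 4.10:** *If $k\ge1$ and $m\ge8(k+1)$, then*

$$(k+1)^{m/(32k)}\le n^*(m,k)\le(k+1)^{8m/k}.$$

**Proof:** For $\ell:=\lfloor m/(8k+8)\rfloor$ we have $\ell\ge m/(32k)$ and

$$\binom{m+\ell}\ell-2\ge(8k+9)^\ell-2\ge(k+1)^\ell.$$

Theorem 4.8 gives the lower bound.

For the upper bound, put $j:=\lceil m/(2k)\rceil$ and let $n\ge n_0:=\binom{m+2j-1}{2j-1}$. Label $n_0$ of the decision variables by the multi-indices $\gamma$ with $|\gamma|<2j$, and fix the others at zero. Let $\xi$ be uniform on the unit ball, let $T$ be a singleton, and put

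$$g(x,z):=\sum_{|\gamma|<2j}x_\gamma z_1^{\gamma_1}\cdots z_m^{\gamma_m}+|z|^{2j}.$$

For any $D,E$ and any small $q\in\mathcal Q_{D,E}$, there is a line $x(t)$ along which the terms of $g_q$ of degree below $2j$ reduce to the constant $-t$. On the unit ball,

$$\tfrac12|z|^{2j}-t\le g_q(x(t),z)\le2|z|^{2j}-t.$$

Hence $\varphi_q(x(t))$ vanishes for $t\le0$ and has exact order $t^{m/(2j)}$ as $t\downarrow0$. Since $m/(2j)\le k$, it is not $C^k$.

Finally, $m/(2k)\le2j-1\le2m/k$, so $n_0\le(\mathrm e(2k+1))^{2m/k}\le(k+1)^{8m/k}$. ∎

We add some comments on the assumptions and the scope of the results.

- Assumption (4) cannot be weakened to the Aubin property used in [6]. Take $T(x)=\{y\mid-2\le y,\ y\le x,\ y\le-x\}$ for $|x|<1$, and $g=y+z_1$. Let $f$ be smooth, compactly supported and positive at zero. For small $q$, the function $g_q$ increases in $y$ and $z_1$ on the relevant compact set. So $\varphi_q(x)=\psi_q(-|x|)$, where $\psi_q(y):=\mathbb P(g_q(y,\xi)\le0)$ is smooth near zero and $\psi_q'(0)<0$. This kink persists in every dimension $m$.
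- Assumption (5) holds for every bounded density with compact support. For Gaussian densities, (5) and the conditions on $f$ in (6) hold if $g$ and each of its derivatives grow at most exponentially in $|z|$, locally uniformly in $(x,y)$. Elliptical symmetry is not needed, but polynomial tails are not covered.
- The perturbations in Theorem 4.8 need not preserve convexity in $z$. By Example 4.9, they cannot be replaced by affine ones. We have not optimized the degrees or the numerical constants in Corollary 4.10.
- The theorems are generic statements. They do not certify smoothness for a prescribed perturbation such as $q=0$.

### 4.4. Application

In generalized semi-infinite programming, the index set is usually given in the form

$$T(x)=\{y\in\mathbb R^p\mid c_j(x,y)\le0\quad(j=1,\dots,J)\}.\tag{18}$$

For such sets, [6, Corollary 4.8] derives one derivative from the Linear Independence Constraint Qualification (LICQ) and a measure zero condition. Generically, and for large enough $m$, the second condition can be dropped and higher derivatives exist as well.

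**Theorem 4.11:** *Assume (3) and (5). Let $T$ in (18) be locally bounded with non-empty values, where the $c_j$ are $C^\infty$. Suppose that the gradients $\nabla_yc_j(x,y)$ of the active constraints are linearly independent at every $(x,y)\in\operatorname{gph}T$. Then Theorems 4.7 and 4.8 apply, and so does Theorem 4.6 if (6) holds.*

*In particular, under (6) and for $D\ge64(m+1)^2$, almost every $q\in\mathcal Q_{D,1}$ gives $\varphi_q\in C^1(X_q)$ if $m\ge n+1$, and $\varphi_q\in C^2(X_q)$ if $m\ge n+3$.*

**Proof:** We verify (4) at a given $\bar x$. By LICQ, each point of $\{\bar x\}\times T(\bar x)$ has a neighbourhood on which the constraints inactive at that point stay negative, and on which a smooth $p\times n$ matrix field $V$ solves

$$\nabla_xc_j+V^\top\nabla_yc_j=0\tag{19}$$

for all remaining $j$. Glue finitely many of these fields by a partition of unity to obtain a smooth, compactly supported field $V$. Since $T$ is closed and locally bounded, there is a ball $O$ around $\bar x$ such that the partition sums to one near every point of $\operatorname{gph}T$ above $O$. If $c_j$ vanishes at such a point, then (19) holds in a neighbourhood of it.

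For $x,x'\in O$, let $\Theta(x,x',y)$ be the value at $t=1$ of the solution of

$$\dot y(t)=V\big(x+t(x'-x),y(t)\big)(x'-x),\qquad y(0)=y.$$

By (19), a constraint that is active at a feasible point of the trajectory stays zero for nearby times. The set of times at which the trajectory lies in $\operatorname{gph}T$ is therefore both open and closed in $[0,1]$. Hence $y\in T(x)$ if and only if $\Theta(x,x',y)\in T(x')$. Since $\Theta$ is smooth, $\Theta(x,x,\cdot)=\mathrm{id}$, and $\Theta(x,x',\cdot)$ is bijective, (4) follows. ∎

For the classical function (1), the polynomials in $y$ disappear from the statement.

**Corollary 4.12:** *Let each $g_i$ in (1) satisfy (3), (5) and (6). For almost every choice of $(b_i,c_i)\in\mathbb R^m\times\mathbb R$, the conclusions of Theorem 4.6 hold for*

$$x\mapsto\mathbb P\big(g_i(x,\xi)+\langle b_i,\xi\rangle\le c_i\quad(i=1,\dots,J)\big)$$

*on the set of decisions for which this system has a Slater point.*

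**Proof:** Take $T\equiv\{1,\dots,J\}$ and $g:=\sum_i\zeta_i(y)g_i(x,z)$, where the $\zeta_i\ge0$ are smooth and $\zeta_i(j)=\delta_{ij}$. For $D\ge\max\{J-1,64(m+1)^2\}$, the map $q\mapsto(q(i,\cdot))_{i\le J}$ is a linear surjection from $\mathcal Q_{D,1}$ onto $(\Lambda_1)^J$. A set is null if its preimage under such a map is null, so Theorem 4.6 applies. ∎
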